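\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algoruled,linesnumbered,noend]{algorithm2e}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Problem}{Problem}
\newcommand{\collapse}{\ensuremath{\mathrm{NP}\subseteq\mathrm{coNP/poly}}}
\newcommand{\nocollapse}{\ensuremath{\mathrm{NP}\not\subseteq\mathrm{coNP/poly}}}

\begin{document}
\title{Kernelization of $k$-Anonymity: Three Columns versus Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A table of personal data is $k$-anonymous if each of its rows occurs at least
$k$ times. The $k$-anonymity problem asks whether this can be achieved by
suppressing at most $e$ entries. It is W[1]-hard for the parameter $e$, but it
becomes fixed-parameter tractable when the number of columns is a parameter as
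well. We study whether this tractability can be strengthened to a polynomial
kernel. Our lower bounds assume \nocollapse.
First we show that, for four columns and any fixed $k\ge7$, there is no kernel
of size polynomial in $e$. With a larger constant number of columns, the same
holds for any fixed $k\ge3$.
Then we give a polynomial kernel for three columns. It has $O(k^5e^3)$ rows,
and the exponent $3$ is optimal for every fixed $k\ge4$.
Finally, we determine which combinations of the five standard parameters of the
problem admit a polynomial kernel.
\end{abstract}

\section{Introduction}

A few ordinary attributes, such as age and place of residence, often suffice to
single out a person in a published table. The $k$-anonymity
model~\cite{Samarati,Sweeney} guards against this by hiding entries until every
row coincides with at least $k-1$ others. Hidden entries are lost to the users
of the table, so their number should be as small as possible.

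In a long table with few columns, most rows may occur $k$ times to begin with.
One would like to set these \emph{safe} rows aside and to work on a small table
built around the rare ones. They cannot all be discarded, since an optimal
solution may use safe rows to cover rare ones. We ask how far such a table can
be reduced in polynomial time without changing the answer.

The problem is NP-hard for $k\ge3$~\cite{MW}, APX-hard on binary
tables~\cite{BDD}, and solvable in polynomial time for $k=2$~\cite{BW}. Its
standard parameters are $k$, the number $n$ of rows, the number $m$ of columns,
the largest number $|\Sigma|$ of symbols in a column, and the number $e$ of
entries that may be suppressed. Chaytor, Evans and Wareham~\cite{CEW} showed
fixed-parameter tractability for $n$ and for $(m,e)$. Beretta, Bonizzoni, Della
Vedova, Dondi and Pirola~\cite{Source} proved W[1]-hardness for $(k,e)$,
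fixed-parameter tractability for $(|\Sigma|,m)$, and APX-hardness for $k=m=3$.
Bredereck et al.~\cite{BNNP} studied the number of distinct rows as a parameter.

Less is known about data reduction. Blocki and Williams~\cite{BW} reduce any
table to $O(k^2(2|\Sigma|)^m)$ rows. For a related problem, median clustering
with clusters of equal size, Bandyapadhyay et al.~\cite{BFGPS} give a lossy
kernel and a lower bound for exact kernels. We know of no earlier kernel lower
bound for a fixed-parameter tractable case of $k$-anonymity.

In this paper we determine which of the tractability results
of~\cite{CEW,Source} can be improved to polynomial kernels. All lower bounds
below assume \nocollapse.
\begin{itemize}
\item For $m=4$ and every fixed $k\ge7$, there is no kernel of size polynomial
in $e$ (Theorem~\ref{thm:four}). With a larger constant $m$, this holds for
every fixed $k\ge3$ (Theorem~\ref{thm:allk}).
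\item The number four cannot be lowered. For $m\le3$ there is a kernel with
$O(k^5e^3)\le O(e^8)$ rows, even if $k$ is part of the input
(Theorem~\ref{thm:kernel}). For $m=3$ and every fixed $k\ge4$, there is none of
size $O(e^{3-\varepsilon})$ (Theorem~\ref{thm:cubic}).
\item A set of standard parameters admits a polynomial kernel exactly when it
contains $n$ and at least one of $m$ and $e$ (Theorem~\ref{thm:table}).
\end{itemize}
Table~\ref{tab:status} shows the last result for the combinations of parameters
tabulated in~\cite{Source}. We leave open the case of four columns with
$3\le k\le6$, and the optimal exponent for $k=m=3$.

\begin{table}[htb]
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline & $-$ & $k$ & $e$ & $k,e$\\
\hline $-$ & $\times$ & $\times$ & $\times$ & $\times$\\
\hline $|\Sigma|$ & $\times$ & $\times$ & \textbf{no} & \textbf{no}\\
\hline $m$ & $\times$ & $\times$ & \textbf{no} & \textbf{no}\\
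\hline $n$ & \textbf{no} & \textbf{no} & yes & yes\\
\hline $|\Sigma|,m$ & \textbf{no} & \textbf{no} & \textbf{no} & \textbf{no}\\
\hline $|\Sigma|,n$ & \textbf{no} & \textbf{no} & yes & yes\\
\hline
\end{tabular}
\caption{Existence of a polynomial kernel for $k$-anonymity, assuming
\nocollapse. The lower bounds in bold are proved here. A cross marks a case
already known to be W[1]-hard, or NP-hard for constant parameter values
(see~\cite{Source}).}
\label{tab:status}
\end{table}

When $k$ and $m$ are constants, clusters can be taken of constant size, so one
might expect a polynomial kernel like the one for packing sets of bounded
size~\cite{DM}. The obstacle is that a group of exactly $k$ identical rows is
either left alone or dispersed completely. With four columns, dispersed groups
can be linked into arbitrarily large trees, all of whose members must agree on
a symbol that occurs in no rare row. With three columns, there is always an
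optimal solution in which such trees have at most two groups.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:four} proves the
lower bound for four columns, and Section~\ref{sec:three} treats three columns.
Section~\ref{sec:table} covers the remaining parameters. The Appendix contains
the construction for every $k\ge3$.

\section{Preliminary Definitions}
\label{sec:pre}

A \emph{table} $R$ is a multiset of $n$ rows of length $m$. Distances between
rows are Hamming distances. A \emph{solution} is a partition of $R$ into
\emph{clusters} of at least $k$ rows; we assume $n\ge k$. A cluster
\emph{suppresses} the columns on which it is not constant. The \emph{cost} of a
row is the number of columns suppressed by its cluster, and the cost of a
solution is the total cost of the rows.

\begin{Problem} AP.\\
\textbf{Input}: a table $R$ and integers $k$ and $e$.\\
\textbf{Question}: does $R$ have a solution of cost at most $e$?
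\end{Problem}

We write AP($m$) for the restriction to $m$ columns, and $k$-AP($m$) if $k$ is
fixed too. Both are parameterized by $e$. As in~\cite{Source},
$\langle Y\rangle$-AP denotes AP with the set $Y$ of parameters.

A \emph{group} consists of all copies of one row. It is \emph{safe} if it has at
least $k$ rows, and \emph{unsafe} otherwise. In a given solution, a safe group
is \emph{touched} if one of its rows has positive cost, and \emph{broken} if all
of them have. A touched group of exactly $k$ rows is broken. A symbol is
\emph{fresh} if it occurs in only one group. A cluster that meets an unsafe
group suppresses every column in which that group has a fresh symbol.

A \emph{compression} is a polynomial-time many-one reduction to some language,
whose output size is bounded by a function of the parameter. It is a
\emph{kernel} if the target is the problem itself, and it is \emph{polynomial}
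if the bound is. A \emph{polynomial parameter transformation} (PPT) is a
polynomial-time many-one reduction that increases the parameter at most
polynomially. We use the following result of Hermelin et al.~\cite{HKSWW}.

\begin{Proposition}\label{prop:wk}
Deciding whether a graph on $n_G$ vertices has an $h$-clique, with parameter
$h\log n_G$, is complete for the class WK[1] under PPTs. No WK[1]-hard problem
has a polynomial compression unless \collapse.
\end{Proposition}

They also conjecture that WK[1]-hard problems have no polynomial Turing kernels.
Our reductions start from a Boolean form of the clique problem. A \emph{term} is
a conjunction of literals of distinct variables, which we identify with its set
of literals.

\begin{Problem} Term Selection.\\
\textbf{Input}: variables $x_1,\dots,x_\ell$ with $\ell\ge3$, and nonempty sets
of terms $T_1,\dots,T_r$ with $r\ge4$ even, such that no assignment satisfies
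two terms of the same set.\\
\textbf{Parameter}: $\ell+r$.\\
\textbf{Question}: does some assignment satisfy a term of every $T_i$?
\end{Problem}

\begin{Lemma}\label{lem:ts}
Term Selection is WK[1]-hard.
\end{Lemma}
\begin{proof}
We use the standard binary encoding of a clique. Assume that $3\le h\le n_G$ and
that the graph has an edge. Take $h$ blocks of $\lceil\log_2n_G\rceil$
variables. For each of the $h(h-1)$ ordered pairs of distinct blocks, take one
set of terms. For every ordered pair $(u,v)$ of adjacent vertices, this set
contains the term stating that the first block encodes $u$ and the second
encodes $v$. An assignment satisfies a term of every set if and only if its
blocks encode an $h$-clique.
\end{proof}

Notice that $|T_i|\le2^\ell$. We regard terms from different sets as different
objects, and we take the index $i$ modulo $r$. For $1\le j\le\ell$, put
\[
\Lambda_{i,j}=\{\tau\in T_i:\neg x_j\notin\tau\}\cup
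\{\tau\in T_{i+1}:x_j\notin\tau\}.
\]

\section{$k$-AP(4) is WK[1]-hard for $k\ge7$}
\label{sec:four}

Fix $k\ge7$ and an instance of Term Selection. We first express the instance as
a problem of distributing tokens in a cubic graph. Then we represent the tokens
by rows.

\subsection{Distributing tokens}

Take a tree with leaves $1,\dots,\ell$ whose other vertices have degree three,
and let $F_1,\dots,F_r$ be disjoint copies of it. For all $i$ and $j$, join leaf
$j$ of $F_i$ to leaf $j$ of $F_{i+1}$ by a \emph{ring edge} $a_{i,j}$. These
rings act as the usual truth-setting cycles of reductions to matching problems.
The resulting graph $G=(V,E)$ is simple and cubic, and $|V|=r(2\ell-2)$. Since
$r$ is even, $G$ is bipartite; let $U$ and $W$ be its sides.

The vertices and edges of $F_i$ have the \emph{list} $T_i$, and $a_{i,j}$ has
the list $\Lambda_{i,j}$. In a \emph{distribution}, every vertex and every edge
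chooses a \emph{label} from its list, and every edge hands out two tokens to its
endpoints, so that:
\begin{itemize}
\item every vertex receives exactly three tokens;
\item an edge gives tokens only to endpoints that have the same label as the
edge.
\end{itemize}

\begin{Lemma}\label{lem:tokens}
$G$ has a distribution if and only if the Term Selection instance is positive.
\end{Lemma}
\begin{proof}
Let an assignment satisfy $\tau_i\in T_i$ for every $i$. Label all of $F_i$ with
$\tau_i$, and let each tree edge give one token to each endpoint. If $x_j$ is
true, then $a_{i,j}$ takes the label $\tau_i$ and gives both tokens to its
endpoint in $F_i$. Otherwise it takes the label $\tau_{i+1}$ and gives both to
its endpoint in $F_{i+1}$. This is a distribution.

Conversely, take a distribution. The endpoints of a ring edge have disjoint
lists, so one of them gets both tokens. No leaf receives four tokens. Hence, for
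each $j$, either every $a_{i,j}$ gives its tokens to $F_i$, or every $a_{i,j}$
gives them to $F_{i+1}$. Make $x_j$ true in the first case and false in the
second.

Each leaf receives exactly one token from its tree edge. Root $F_i$ at a leaf.
By induction from the bottom, every edge of $F_i$ gives one token to each
endpoint. So all of $F_i$ has a single label $\tau_i\in T_i$. If $x_j$ is true,
then $\tau_i\in\Lambda_{i,j}$, and so $\neg x_j\notin\tau_i$. If $x_j$ is false,
then $\tau_i\in\Lambda_{i-1,j}$, and so $x_j\notin\tau_i$. Thus $\tau_i$ is
satisfied.
\end{proof}

\subsection{Building the table}

The first column of the table will hold a label, and the other three a
\emph{site}. A site is a triple of symbols, and it is either a \emph{supplier}
or a \emph{consumer}. Each edge $a=uw$, with $u\in U$ and $w\in W$, has the
supplier $s_a=(u,w,0)$. The consumers are as follows.
\begin{center}
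\begin{tabular}{llccl}
for each & consumer & demand & private coordinate & its suppliers\\\hline
$u\in U$ & $t_u=(u,u,0)$ & 3 & second & $s_a$ with $a\ni u$\\
$w\in W$ & $t_w=(w,w,0)$ & 3 & first & $s_a$ with $a\ni w$\\
$a=uw\in E$ & $t_a=(u,w,a)$ & 2 & third & $s_a$
\end{tabular}
\end{center}
The next lemma is immediate from these definitions.

\begin{Lemma}\label{lem:geometry}
A consumer differs from every other site in its private coordinate. The other
sites that agree with it in both remaining coordinates are exactly its
suppliers.
\end{Lemma}

Each site inherits the list of its vertex or edge. The table $R$ consists of the
following groups.
\begin{itemize}
\item For every site $y$ and every $\tau$ in its list, there is a \emph{stock
group} of $k$ copies of $(\tau,y)$.
\item Every supplier $s$ has one \emph{anchor}. This is a group of $4$ rows with
a fresh symbol in the first column, followed by $s$.
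\item Every consumer $t$ has two anchors, one for each non-private coordinate.
The rows of such an anchor have a fresh symbol in the first column, followed by
$t$ with that coordinate replaced by a fresh symbol. If $t$ has demand $D$, the
two anchors have $k-b_1$ and $k-b_2$ rows, where $b_1=1$ and $b_2=D-1$.
\end{itemize}
All anchors are unsafe. Since $2|E|=3|V|$, we can write the budget as
\[
e=(5k-3)|V|+(6k+2)|E|=5k|V|+6k|E|=14k|V|.
\]

\begin{Lemma}\label{lem:complete}
If $G$ has a distribution, then $R$ has a solution of cost $e$.
\end{Lemma}
\begin{proof}
At each site we disperse the stock group given by the label of its vertex or
edge. All other stock groups are clusters of cost $0$.

A supplier $s_a$ adds $k-4$ rows to its anchor, forming a cluster of total cost
$k$. It gives two rows to $t_a$, and its last two rows follow the tokens of $a$
to the consumers of the endpoints. A consumer of demand $D$ adds $b_1$ and $b_2$
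rows to its anchors, forming two clusters of total cost $2k$ each. Its other
$k-D$ rows form a cluster with the $D$ rows it has received. This cluster
suppresses only the private coordinate. The total cost is
$k|E|+5k(|V|+|E|)=e$.
\end{proof}

\subsection{Recovering a distribution}

Fix any solution of $R$. For a site $y$, let $c(y)$ be the total cost of its
stock groups and anchors.

\begin{Lemma}\label{lem:consumer}
A consumer $t$ of demand $D$ satisfies $c(t)\ge5k-D$. Moreover:
\begin{enumerate}
\item[(i)] If no supplier of $t$ has a broken stock group, then $c(t)\ge6k-3D$.
\item[(ii)] If $c(t)=5k-D$, then $t$ has exactly one broken stock group
$(\tau,t)$. This group meets a cluster $C_t$ that has at least $D$ other rows,
all of the form $(\tau,s)$ with $s$ a supplier of $t$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $\beta$ be the number of broken stock groups of $t$. Consider an anchor $A$
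of $t$ with $k-b$ rows. Each of these rows costs at least $2$. Call $A$
\emph{served} if one of them costs exactly $2$. The cluster of such a row
suppresses only the two columns where $A$ has fresh symbols. So it keeps the
private coordinate of $t$, and it keeps a column where the other anchor has a
fresh symbol. Its rows outside $A$ are therefore stock rows of $t$. There are at
least $b$ of them, and each costs $2$.

Count one unit for each row of a broken group, and charge the second unit of
these $b$ rows to $A$. A served anchor then accounts for at least
$2(k-b)+b=2k-b$. An anchor that is not served accounts for at least
$3(k-b)>2k-b$. Hence
\begin{equation}\label{eq:consumer}
c(t)\ge\beta k+4k-D,
\end{equation}
and the inequality is strict unless both anchors are served. If $\beta=0$, then
neither anchor is served, so $c(t)\ge6k-3D>5k-D$; here we use $k\ge7>2D$.
Together with~\eqref{eq:consumer}, this proves the first assertion. It also
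proves (i) for $\beta\ne1$, and shows that $c(t)=5k-D$ forces $\beta=1$.

Let $\beta=1$, and let $(\tau,t)$ be the broken group. Every anchor row of $R$
is at distance at least $2$ from $(\tau,t)$. Suppose that a row of this group
has cost $1$. Its cluster contains rows outside the group, and by
Lemma~\ref{lem:geometry} all of them have the form $(\tau,s)$ with $s$ a
supplier of $t$. If instead no row of the group has cost $1$, then
$c(t)\ge2k+2(2k-D)=6k-2D$. This proves (i).

In (ii), a row of cost $1$ exists because $6k-2D>5k-D$. Let $C_t$ be its
cluster. Both anchors are served, so at least $D$ rows of the group have cost
$2$. Thus at most $k-D$ of its rows lie in $C_t$.
\end{proof}

\begin{Lemma}\label{lem:sound}
If $R$ has a solution of cost at most $e$, then $G$ has a distribution.
\end{Lemma}
\begin{proof}
Call an edge $a$ \emph{active} if $s_a$ has a broken stock group. A row of the
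anchor of $s_a$ can have cost $1$ only in a cluster whose rows outside the
anchor are stock rows of $s_a$. Such a cluster has at least $k-4$ of these stock
rows. By Lemma~\ref{lem:consumer},
\[
c(s_a)+c(t_a)\ge
\begin{cases}
(k+4)+(5k-2)&\text{if $a$ is active,}\\
8+(6k-6)&\text{otherwise.}
\end{cases}
\]
Both bounds equal $6k+2$. Also $c(t_v)\ge5k-3$ for every vertex $v$. These
bounds add up to $e$, so all of them are attained.

Label each vertex $v$ by the broken group of $t_v$. Let an edge $a\ni v$ give
$v$ one token for each stock row of $s_a$ in $C_{t_v}$. By
Lemma~\ref{lem:consumer}(ii), each vertex receives at least three tokens, and
the clusters $C_t$ of different consumers are different.

An inactive edge gives no tokens. For an active edge $a$ we have $c(s_a)=k+4$
and $c(t_a)=5k-2$. So $s_a$ has exactly one broken group, which defines the
label of $a$, and its anchor rows have cost $1$. At least $k-4$ rows of this
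group are clustered with the anchor, and at least two more lie in $C_{t_a}$.
Hence $a$ gives at most two tokens, and only to endpoints with its own label.

Since $2|E|=3|V|$, every edge is active and gives exactly two tokens, and every
vertex receives exactly three.
\end{proof}

The table is built in polynomial time, and $e=28kr(\ell-1)$. By
Lemmata~\ref{lem:tokens}, \ref{lem:complete} and~\ref{lem:sound}, the
construction is a PPT from Term Selection. With Lemma~\ref{lem:ts} and
Proposition~\ref{prop:wk}, we obtain the following.

\begin{Theorem}\label{thm:four}
For every fixed $k\ge7$, $k$-AP(4) parameterized by $e$ is WK[1]-hard. It has no
polynomial compression unless \collapse.
\end{Theorem}

A variant with more columns covers every value of $k$ for which the problem is
known to be NP-hard. Its proof is in the Appendix.

\begin{Theorem}\label{thm:allk}
For every fixed $k\ge3$, $k$-AP($264k+6$) parameterized by $e$ is WK[1]-hard. It
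has no polynomial compression unless \collapse.
\end{Theorem}

\section{A polynomial kernel for AP(3)}
\label{sec:three}

Let $R$ have three columns and $u\ge1$ unsafe groups. A symbol is \emph{known}
in a column if some unsafe group has it in that column. The \emph{trace} of a
row is obtained by writing a question mark in place of each symbol that is not
known. There are at most $(u+1)^3$ traces. We show that a few safe groups of
each trace suffice for an optimal solution.

In Sections~\ref{sec:structure} and~\ref{sec:marking} we describe solutions by
the resolution vectors of~\cite{Source}. A \emph{vector} is a row in which some
entries may be $*$, and its \emph{dimension} is the number of stars. It is
\emph{compatible} with the rows that agree with it outside the stars. An
\emph{assignment} sends each row to a compatible vector, so that every vector in
use receives at least $k$ rows. The cost of a row is now the dimension of its
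vector, and a cluster is the set of rows sent to one vector in use. The minimum
cost of an assignment equals the minimum cost of a solution.

Vectors and clusters of dimension $0$, $1$ and $2$ are called \emph{points},
\emph{lines} and \emph{planes}. The vector $(*,*,*)$ is the \emph{sink}. A line
or plane is \emph{free} if one of its symbols is not known. A free cluster meets
only safe groups.

\subsection{The structure of an optimal solution}
\label{sec:structure}

\begin{Lemma}\label{lem:basic}
In an optimal assignment:
\begin{enumerate}
\item[(i)] no cluster of positive dimension contains $2k$ identical rows;
\item[(ii)] if a group meets clusters $C$ and $C'$ with $\dim C<\dim C'$, then
$|C'|=k$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Otherwise we could lower the cost, in (i) by sending $k$ of these rows to their
point, and in (ii) by moving one row of the group from $C'$ to $C$.
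\end{proof}

Call an assignment \emph{extremal} if it minimizes, in this order, the cost, the
number of broken safe groups, and the number of \emph{incidences}. An incidence
is a pair of a group and a cluster that meet. A group is \emph{tied} to a
cluster $C$ if it meets $C$ and all other clusters that it meets have larger
dimension.

Let $g$ be tied to a line or plane $C$. Every other cluster that meets $g$ has a
vector compatible with all rows of $C$, with one possible exception. If $C$ is a
line, then $g$ may meet the plane that keeps only the symbol of $g$ in the
starred column of $C$. We call this the \emph{transversal plane} of $g$.

\begin{Lemma}\label{lem:size}
In an extremal assignment, if a safe group $g$ is tied to a line or plane $C$,
then $k<|C|<2k$.
\end{Lemma}
\begin{proof}
Suppose that $|C|=k$ or $|C|\ge2k$. If $C$ is a line and $g$ meets its
transversal plane, then that plane has exactly $k$ rows by
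Lemma~\ref{lem:basic}. Send all of them to the sink, which raises the cost by
$k$.

Now any row of $g$ outside $C$ can be swapped with any row of $C$, with no change
in the cost or in the cluster sizes. Swap until $C$ contains at least $k$ rows of
$g$, and send $k$ of these to their point. This saves at least $k$, and it leaves
$C$ empty or with at least $k$ rows. The total cost has not increased, $g$ is no
longer broken, and no group has become broken. This contradicts extremality.
\end{proof}

\begin{Lemma}\label{lem:tied}
In an extremal assignment, every group that meets a free cluster is tied to it.
\end{Lemma}
\begin{proof}
Let $C$ be free. If no group is tied to $C$, then each row of $C$ can be moved to
another cluster, of no larger dimension, that already meets its group. This
removes incidences and does not increase the first two quantities. So some group
is tied to $C$. By Lemma~\ref{lem:size}, in every extremal assignment every free
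cluster has more than $k$ rows.

Suppose now that $g$ meets $C$ and another cluster $C'$ with $\dim C'\le\dim C$.
As $|C|>k$, we may move one row of $g$ from $C$ to $C'$. None of the three
quantities increases. The new assignment is therefore extremal, and again
$|C|>k$. We can repeat this step until $g$ no longer meets $C$. Then an incidence
has disappeared, a contradiction.
\end{proof}

The next lemma excludes the trees that we used in Section~\ref{sec:four}.

\begin{Lemma}\label{lem:pairs}
In an extremal assignment, every free cluster is a line that meets exactly two
groups, and these meet no other free cluster. If $g$ is either of the two groups,
then at least one of the two meets a cluster of dimension at least $2$ whose
vector is compatible with $g$.
\end{Lemma}
\begin{proof}
Let a free cluster $C$ meet the groups $g_1,\dots,g_p$. They are safe and tied to
$C$, and $|C|<2k$. We have $p\ge2$, since otherwise $C$ could be sent to a point.

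Suppose that $C$ is a plane. Then all rows of these groups lie in $C$ or in the
sink. Let $g_1$ have the fewest rows in $C$, say $q$. Send all of $g_1$ to the
sink, and send the other groups to their points. This is feasible, and it changes
the cost by at most $q-2q<0$. So there are no free planes and $C$ is a line.
Being tied to $C$, the groups $g_i$ meet no other free cluster.

Two planes arise from the vector of $C$ by adding a star. At least one of them is
free, and hence unused. So the groups $g_i$ meet at most $p+1$ planes, each with
exactly $k$ rows by Lemma~\ref{lem:basic}. Let $X$ be the set of all rows in $C$,
in these planes, and in the sink. It consists of $g_1,\dots,g_p$ and $z$ further
rows. Assume $p\ge3$.
\begin{itemize}
\item If $z\ge k$, send all of $X$ to the sink. This adds at most
$2|C|+(p+1)k<(p+5)k$ to the cost. Then send the groups $g_i$ to their points,
which saves at least $3pk>(p+5)k$.
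\item If $z<k$, let $g_1$ be the smallest of the groups. Send $g_1$ and the $z$
further rows to the sink, and the other groups to their points. The new cost of
$X$ is $3z+3|g_1|$. Its old cost was at least
\[
2|X|-|C|>2z+6|g_1|-2k\ge2z+k+3|g_1|>3z+3|g_1|.
\]
\end{itemize}
Both cases contradict optimality, so $p=2$.

Call the two groups $g$ and $g'$, and suppose that the last assertion fails for
$g$. Then $g$ lies entirely in $C$, and $g'$ lies in $C$ and in its transversal
plane. Since $|C|<2k$, fewer than $k$ rows of $g'$ are in $C$, so that plane is in
use. Moving these rows to the plane and sending $g$ to its point lowers the cost,
a contradiction.
\end{proof}

\begin{Lemma}\label{lem:few}
An extremal assignment touches fewer than $14k$ safe groups of each trace.
\end{Lemma}
\begin{proof}
A trace without a question mark belongs to at most one group, so let the trace
$\theta$ contain one. Consider the vectors that have only known symbols and are
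compatible with a row of trace $\theta$. They are the same for all such rows.
There are at most four of them, and at most three have dimension at least $2$.

Consider a free line that meets a group of trace $\theta$. By
Lemma~\ref{lem:pairs}, one of its two groups meets one of these three clusters,
and by Lemma~\ref{lem:basic} that cluster has exactly $k$ rows. Different free
lines share no group. Hence there are at most $3k$ such lines, and they meet at
most $6k$ groups.

The other touched groups of trace $\theta$ have all their rows of positive cost
in the four clusters, and these rows can be permuted at will. If there were $8k$
such groups, one of the clusters, say $C$, would contain $2k$ of their rows. Take
one such group $g$. If $g$ is broken, swap $k$ of its rows into $C$ and send them
to their point. If it is not, do the same with one of its rows of positive cost.
Either step is feasible and lowers the cost. So there are fewer than $8k$ such
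groups.
\end{proof}

\subsection{Computing the kernel}
\label{sec:marking}

The \emph{type} of a safe group consists of its trace and its size. A group is
\emph{on} a line if it is compatible with it. Algorithm~\ref{alg:kernel} keeps a
few groups of each type, and a few pairs for each pair of types. Where it asks
for more objects than exist, it takes all of them. Its first step is a version of
the reduction of Blocki and Williams~\cite{BW}.

\begin{algorithm}[ht]
\caption{Reducing a table with three columns}
\label{alg:kernel}
Shrink every group with more than $15k$ rows to $15k$ rows\;
\ForEach{type $\alpha$}{mark $14k$ safe groups of type $\alpha$\;}
\ForEach{column $j$ and ordered pair of types $(\alpha,\alpha')$}{
  among the free lines with the star in column $j$ that have two distinct safe
  groups of types $\alpha$ and $\alpha'$ on them, select $28k$\;
  on each selected line, mark $14k$ groups of type $\alpha$ and $14k$ groups of
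  type $\alpha'$\;}
\Return{the table $R'$ of all unsafe groups and all marked groups}
\end{algorithm}

\begin{Lemma}\label{lem:marking}
The table $R'$ has $O(k^5u^3)$ rows and the same minimum cost as $R$.
\end{Lemma}
\begin{proof}
A group meets at most seven clusters of positive dimension. By
Lemma~\ref{lem:basic}, fewer than $14k$ of its rows have positive cost in an
optimal assignment. As long as a group has at least $15k$ rows, we can therefore
add or remove rows at its point. So the first step preserves the minimum cost,
and we assume that it has been applied.

There are at most $15k(u+1)^3$ types. If a line is selected for
$(j,\alpha,\alpha')$, then the two traces agree outside column $j$ and have a
question mark outside column $j$. There are at most $6(u+1)^3(15k)^2$ such
triples. Each contributes at most $(28k)^2$ groups of at most $15k$ rows. This
gives the bound on the size.

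A solution of $R'$ extends to $R$ at no cost, as the deleted groups are safe. For
the converse, start from an extremal assignment of $R$. We replace each unmarked
touched group by a marked untouched group of the same type. The new group takes
the places of the old one, row by row, with its own point in place of the old
point. The old group becomes untouched. Equal traces preserve compatibility with
all clusters of positive dimension that are not free. The cost and the bound of
Lemma~\ref{lem:few} are also preserved. During this process we let distinct
clusters carry the same vector, which is harmless.

Let $g$ be unmarked and touched. If $g$ meets no free line, then $14k$ groups of
its type are marked. One of them is untouched and can replace $g$.

Otherwise $g$ shares a free line $L$ with exactly one other group $g'$. Consider
the iteration for the starred column of $L$ and the types of $g$ and $g'$. If $L$
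was selected, then $14k$ groups of the type of $g$ are marked on $L$, and an
untouched one can replace $g$. If $L$ was not selected, then $28k$ parallel lines
were, and no group is on two of them. So one of them, $L'$, has no touched group
of either type on it. Replace $g$ and $g'$ by two distinct marked groups of the
right types on $L'$, and replace $L$ by $L'$.

Each step reduces the number of unmarked touched groups. At the end there are
none, and the assignment restricts to $R'$.
\end{proof}

\begin{Theorem}\label{thm:kernel}
For $m\le3$, AP($m$) has a kernel with $O(k^5e^3)$ rows and $k\le e$, hence with
$O(e^8)$ rows. For fixed $k$, the kernel has $O(e^3\log e)$ bits.
\end{Theorem}
\begin{proof}
If $u=0$, the instance is positive. Otherwise every solution costs at least
$\max\{u,k\}$, so the instance is negative unless $u,k\le e$. In the remaining
case, apply Algorithm~\ref{alg:kernel}, which runs in polynomial time, and rename
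the symbols. If $m<3$, add constant columns before the algorithm and remove them
afterwards.
\end{proof}

\subsection{Proving the optimality of the exponent}

An instance of Perfect 3-Dimensional Matching (3DM) consists of disjoint sets
$X_1,X_2,X_3$ of size $\nu$ and a set of triples in $X_1\times X_2\times X_3$. It
asks for $\nu$ disjoint triples. We use two results from Dell and
Marx~\cite[Lemmas 3.2 and 2.1]{DM}. First, the disjunction of $t$ instances of
3DM of size at most $s$ reduces in polynomial time to one instance with
$\nu\le t^{1/3}s^{O(1)}$. Second, suppose that this disjunction reduces in
polynomial time to a problem with parameter $e\le t^{1/3}s^{O(1)}$. Then that
problem has no kernel of size $O(e^{3-\varepsilon})$, for any $\varepsilon>0$,
unless \collapse.

\begin{Theorem}\label{thm:cubic}
For every fixed $k\ge4$ and $\varepsilon>0$, $k$-AP(3) has no kernel of size
$O(e^{3-\varepsilon})$ unless \collapse.
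\end{Theorem}
\begin{proof}
It suffices to reduce 3DM to $k$-AP(3) with $e=O(\nu)$. Choose integers
$b_1,b_2,b_3$ between $1$ and $k/2$ with sum $k-1$, and write $b(x)=b_j$ for
$x\in X_j$. Take $k$ copies of every triple. For each $x\in X_j$, add an anchor
of $k-b_j$ identical rows, with $x$ in column $j$ and fresh symbols elsewhere.
There are $(2k+1)\nu$ anchor rows. Put $e=(6k+2)\nu$.

Given a perfect matching, share the $k$ copies of each of its triples among the
three anchors of its elements, giving at least $b(x)$ copies to the anchor of
$x$. The cost is $2(3k+1)\nu=e$.

Conversely, take a solution of cost at most $e=3(2k+1)\nu-\nu$. Call $x$
\emph{served} if a row of its anchor has cost $2$. The cluster of that row
contains at least $b(x)$ copies of triples containing $x$, and no row of another
anchor. Call a broken triple \emph{lonely} if none of its rows has cost $1$. Let
there be $N_1$ lonely triples and $N_2$ other broken triples. Let $S_1$ be the
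set of served elements that belong to a lonely triple, and let $S_2$ contain the
other served elements.

The anchors cost at least $3(2k+1)\nu-\sum_{x\in S_1\cup S_2}(k-b(x))$. The
lonely triples cost at least $2kN_1$, and the others cost at least
$kN_2+\sum_{x\in S_2}b(x)$. Therefore
\[
\nu\le\Bigl[\sum_{x\in S_1}(k-b(x))-2kN_1\Bigr]
+\Bigl[\sum_{x\in S_2}(k-2b(x))-kN_2\Bigr].
\]
Join two of the $N_2$ triples if they are at distance $1$. Each component has
$p\ge2$ triples. It covers the three elements of one triple and at most $p-1$
others. The components cover $S_2$, and $0\le k-2b(x)\le k-2$. So each component
contributes at most $(k+2)+(p-1)(k-2)-kp=4-2p\le0$ to the second bracket.

In the first bracket, attribute each element of $S_1$ to one lonely triple that
contains it. A triple contributes $(2k+1)-2k=1$ if all its three elements are
attributed to it, and a negative amount otherwise. Hence there are at least $\nu$
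triples of the first kind, and they are disjoint.
\end{proof}

\section{Kernels for the other parameters}
\label{sec:table}

We now let all five parameters vary. Two lower bounds suffice to complete the
classification.

\begin{Lemma}\label{lem:rs}
$\langle|\Sigma|,m,k,e\rangle$-AP is WK[1]-hard.
\end{Lemma}
\begin{proof}
Take the table of Section~\ref{sec:four} with $k=7$. Since $|T_i|\le2^\ell$, it
uses at most $2^d$ symbols, for some $d$ polynomial in $\ell+r$. We write the
symbols in a Reed--Solomon code. Choose a prime $q$ with $d(e+1)<q\le2d(e+1)$.
Represent the symbols by distinct polynomials of degree less than $d$ over
$\mathbb F_q$, and replace each entry by the $q$ values of its polynomial.

Two distinct polynomials agree in fewer than $d$ points. So a solution of cost
$c$ now has a cost between $(q-d)c$ and $qc$. As $(q-d)(e+1)>qe$, the new table
with budget $qe$ is equivalent to the old one. It has $4q$ columns and at most
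$q$ symbols, so all four parameters are polynomial in $\ell+r$.
\end{proof}

\begin{Lemma}\label{lem:rows}
$\langle|\Sigma|,n,k\rangle$-AP is WK[1]-hard.
\end{Lemma}
\begin{proof}
Given an instance of Term Selection with $N$ terms in total, take one row for
each literal and two more rows $o$ and $o'$. Put $k=\ell+1$, so that $n=2k$. In
the \emph{column of a term} $\tau$, the row $o'$ and the literals of $\tau$ hold
their own names, and all other rows hold $0$. Include one column for each of the
$N$ given terms. Also include $N+1$ copies of the column of every possible term
with two literals. Clearly $|\Sigma|\le n$.

The cluster of $o'$ suppresses every column. If there is a second cluster, then
it has $k$ rows and omits a set $Z$ of at most $\ell$ literals. It keeps the
column of $\tau$ exactly when $\tau\subseteq Z$. Put $M=(N+1)\binom\ell2$. If $Z$
contains exactly one literal of each variable, then the number of columns kept is
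$M$ plus the number of given terms that this assignment satisfies. Otherwise it
is at most $M-(N+1)+N<M$. Every assignment arises as some $Z$, and it satisfies
at most one term of each $T_i$. So the cost can be at most $nm-k(M+r)$ if and
only if the instance is positive.
\end{proof}

\begin{Theorem}\label{thm:table}
Let $Y\subseteq\{n,m,|\Sigma|,k,e\}$. If $Y$ contains $n$ and at least one of $m$
and $e$, then $\langle Y\rangle$-AP has a polynomial kernel. Otherwise it has no
polynomial compression unless \collapse.
\end{Theorem}
\begin{proof}
In the second case, $Y$ is contained in the parameter set of Lemma~\ref{lem:rs}
or in that of Lemma~\ref{lem:rows}. If $Y$ contains $n$ and $m$, it suffices to
rename the symbols.

Let $Y$ contain $n$ and $e$. Join two rows if their distance is at most $e$. In a
solution of cost at most $e$, each cluster lies within one component. A spanning
tree shows that each component is non-constant on at most $ne$ columns. Restrict
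each component to those columns, pad it with zeros to length $ne$, and append
$e+1$ columns that hold the name of the component. After renaming the symbols,
this is an equivalent instance of polynomial size.
\end{proof}

\newpage
\section*{Appendix}
\subsection*{Proof of Theorem~\ref{thm:allk}}

Fix $k\ge3$ and an instance of Term Selection. We change the construction of
Section~\ref{sec:four} in two ways. The trees become paths, so that every demand
is $2$, and additional columns keep the anchors far apart.

\subsubsection*{Distributing tokens}

For each $i$ and each $1\le j\le\ell$, a bipartite graph $B$ has two consumers
$t_{i,j},t'_{i,j}$ and a \emph{ring supplier} $s_{i,j}$. It also has suppliers
$d_{i,j}$ for $0\le j\le\ell$. Both $t_{i,j}$ and $t'_{i,j}$ are adjacent to
$s_{i-1,j}$ and $s_{i,j}$. In addition, $t_{i,j}$ is adjacent to $d_{i,j-1}$, and
$t'_{i,j}$ is adjacent to $d_{i,j}$. The suppliers $d_{i,0}$ and $d_{i,\ell}$ own
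one token each, and all other suppliers own two. So there are twice as many
tokens as consumers. The list of $s_{i,j}$ is $\Lambda_{i,j}$. Every other vertex
with first index $i$ has the list $T_i$.

In a \emph{weak distribution}, the suppliers give all their tokens to their
neighbours, and each consumer receives two. All consumers, and possibly some
suppliers, have labels from their lists. Whenever a supplier gives exactly one
token to a consumer, both are labelled and their labels are equal. A weak
distribution is \emph{strong} if all vertices are labelled and every token passes
between equal labels.

\begin{Lemma}\label{lem:weak}
If the instance is positive, then $B$ has a strong distribution. If $B$ has a
weak distribution, then the instance is positive.
\end{Lemma}
\begin{proof}
Let an assignment satisfy $\tau_i\in T_i$ for all $i$. Label $t_{i,j}$,
$t'_{i,j}$ and $d_{i,j}$ with $\tau_i$, and let $d_{i,j}$ give one token to each
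neighbour. Take $s_{i,j}$ if $x_j$ is true, and $s_{i-1,j}$ otherwise. This
supplier gets the label $\tau_i$ and gives one token to each of $t_{i,j}$ and
$t'_{i,j}$. The result is a strong distribution.

Now take a weak distribution. Suppose that a ring supplier gives exactly one
token to one of $t_{i,j}$ and $t'_{i,j}$. Then its label is in $T_i$, so it gives
its second token to the other of the two.

Assume that $d_{i,j-1}$ gives exactly one token to $t_{i,j}$, as is the case for
$j=1$. Then $t_{i,j}$ receives one token from one ring supplier and none from the
other. So $t'_{i,j}$ receives one token from the first and an even number from
the other, and this number must be zero. Hence it receives one token from
$d_{i,j}$. If $j<\ell$, then $d_{i,j}$ gives its second token to $t_{i,j+1}$.

By induction, all consumers with first index $i$ have the same label $\tau_i$.
Moreover, each pair $t_{i,j},t'_{i,j}$ takes both tokens of one ring supplier,
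whose label is $\tau_i$. For fixed $j$, different pairs use different suppliers.
So either the pair with index $i$ uses $s_{i,j}$ for every $i$, or it uses
$s_{i-1,j}$ for every $i$. Make $x_j$ true in the first case and false in the
second. As in Lemma~\ref{lem:tokens}, every $\tau_i$ is satisfied.
\end{proof}

\subsubsection*{Building the table}

Sites are now $5$-tuples. A vertex $v$ of $B$ is identified with the site
$(v,v,v,v,v)$. Since $B$ is bipartite with maximum degree $4$, we can compute a
proper edge colouring with the colours $1,\dots,4$.

Let $a$ be an edge between a supplier $s$ and a consumer $t$. Order the first
four coordinates as $c_1,\dots,c_4$, where $c_1$ is the colour of $a$. Put
$p_{a,0}=s$. For $1\le j\le4$, obtain $p_{a,j}$ from $p_{a,j-1}$ by writing $t$
in coordinate $c_j$. Obtain $q_{a,j}$ from $p_{a,j-1}$ by writing in coordinate
$c_j$ a symbol used by no other site. Replace every edge $a$ by the path
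\[
s,\ q_{a,1},\ p_{a,1},\ q_{a,2},\ p_{a,2},\ q_{a,3},\ p_{a,3},\ q_{a,4},\
p_{a,4},\ t,
\]
and call the resulting graph $B'$. The new sites $q_{a,j}$ are consumers, and the
new sites $p_{a,j}$ are suppliers with two tokens. Their lists contain all terms.
There are still twice as many tokens as consumers.

In a weak distribution of $B'$, the numbers of tokens along such a path are
$f,2-f,f,\dots,f$ for some $f$. If $f=1$, all labels on the path are equal. So a
weak distribution of $B'$ gives one of $B$. Conversely, a strong distribution of
$B$ extends to $B'$ by giving the label of $s$ to the new sites of the path.

\begin{Lemma}\label{lem:embedding}
The sites at distance $1$ from a consumer are exactly its neighbours in $B'$.
\end{Lemma}
\begin{proof}
A consumer $t$ of $B$ is the only site with $t$ in the fifth coordinate. The other
sites that begin with $(t,t,t,t)$ are the $p_{a,4}$ with $a\ni t$.

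Let $a=st$. A site at distance $1$ from $q_{a,j}$ must agree with it outside
coordinate $c_j$. Its fifth symbol is then $s$, so it is $s$ or a new site on an
edge $a'\ni s$. In the latter case $a'=a$. Indeed, for $j\ge2$ the site contains
$t$, and for $j=1$ the edge $a'$ must have colour $c_1$. Among $s$ and the new
sites on $a$, only $p_{a,j-1}$ and $p_{a,j}$ qualify.
\end{proof}

A site $y$ will have $\mu(y)$ anchors. We put $\mu(y)=2$ for a consumer, and
$\mu(y)=k-\sigma\ge1$ for a supplier with $\sigma$ tokens. Each vertex of $B$
occurs as a symbol in at most $33$ sites, and a site contains at most two such
symbols. So each site is at distance less than $5$ from at most $66$ sites,
itself included. We can therefore greedily divide the anchors into $66k$ classes
so that two anchors in one class belong to sites at distance $5$.

The table has one column for a label, five for a site, and four for each class.
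This makes $264k+6$ columns. For every site $y$ and every $\tau$ in its list,
there is a stock group of $k$ copies of $(\tau,y,0,\dots,0)$. An anchor of $y$
consists of $k-1$ identical rows. They have fresh symbols in the first column and
in the four columns of the anchor's class, $y$ in the site columns, and $0$
elsewhere.

A row of an anchor of $y$ is at distance $5+\delta$ from the stock rows of a site
at distance $\delta$ from $y$. It is at distance at least $9$ from the rows of
any other anchor. The budget is
\[
e=\sum_y\bigl(k+(5k-1)\mu(y)\bigr)=O(k^2\ell r).
\]

\begin{Lemma}\label{lem:allk}
If $B'$ has a strong distribution, then the table has a solution of cost $e$. If
the table has a solution of cost at most $e$, then $B'$ has a weak distribution.
\end{Lemma}
\begin{proof}
Given a strong distribution, disperse at each site $y$ the stock group of its
label. One row joins each anchor, which costs $5k\mu(y)$ in total. The other rows
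of a supplier follow its tokens. The other $k-2$ rows of a consumer form a
cluster with the two rows it receives. All neighbours of a consumer differ from
it in the same coordinate, so these rows cost $1$ each. The total cost is $e$.

Now take any solution. A cluster \emph{belongs} to an anchor $A$ if it meets $A$
and no other anchor. Such a cluster contains at least one stock row, and we say
that $A$ \emph{takes} its stock rows. The \emph{charge} of $A$ is the cost of the
rows of $A$, plus the cost in excess of $1$ of each row that $A$ takes. If $y$
has $\beta(y)$ broken stock groups, then the solution costs at least
\begin{equation}\label{eq:charge}
\sum_y\Bigl(k\beta(y)+\sum_{A\text{ anchor of }y}\mathrm{charge}(A)\Bigr).
\end{equation}
Equality requires that every row of a broken group has cost $1$ or is taken.

Let $A$ be an anchor of $y$. If no cluster belongs to $A$, then its charge is at
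least $9(k-1)\ge6k$. Otherwise its charge is at least $5(k-1)+4=5k-1$, with
equality only if $A$ takes exactly one row, from $y$ itself. If $\beta(y)=0$,
this bound improves to $6(k-1)+5=6k-1$, with equality only if $A$ takes exactly
one row, from a site at distance $1$ from $y$.

The summand of $y$ in~\eqref{eq:charge} is thus at least $k+(5k-1)\mu(y)$. If the
solution costs at most $e$, then all these bounds are attained, and each site is
of one of two kinds.
\begin{itemize}
\item An \emph{active} site has exactly one broken group, which defines its
label. Each of its anchors takes one row of this group and no other row. We call
the other $k-\mu(y)$ rows of the group \emph{spare}.
\item An \emph{idle} site has $\beta(y)=0$ and $\mu(y)=1$. So $k=3$, and $y$ is a
supplier with two tokens. Its anchor takes exactly one row, from a site at
distance $1$.
\end{itemize}
All consumers are active. Every spare row has cost $1$ or is taken by the anchor
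of an idle site.

Let $s$ be a supplier adjacent to a consumer $t$. If $s$ is idle, it gives $t$
two tokens when its anchor takes a row of $t$, and none otherwise. If $s$ is
active, it gives $t$ one token for each of its rows of cost $1$ that shares a
cluster with a row of $t$.

By Lemma~\ref{lem:embedding}, if a row of $t$ has cost $1$, then its cluster
contains only stock rows of $t$ and of its neighbours, all with the same label.
In particular, it contains no row of another consumer. So no supplier gives more
tokens than it owns, and active suppliers give tokens only to consumers with
their own label.

Each consumer has $k-2\ge1$ spare rows. If one of them has cost $1$, then its
cluster contains at least two rows of suppliers. Otherwise one of them is taken
by the anchor of an idle neighbour. In both cases the consumer receives at least
two tokens. As there are twice as many tokens as consumers, all tokens are given
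and each consumer receives exactly two. This is a weak distribution.
\end{proof}

By Lemmata~\ref{lem:weak} and~\ref{lem:allk}, and the correspondence between $B$
and $B'$, the construction is a PPT from Term Selection to $k$-AP($264k+6$).
Theorem~\ref{thm:allk} now follows from Lemma~\ref{lem:ts} and
Proposition~\ref{prop:wk}.

\end{document}
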